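\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\allowdisplaybreaks

\title[Truncating neural networks without the approximation property]{Truncating infinite dimensional Neural Networks without the approximation property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathfrak X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\wk}[1]{\left\lVert#1\right\rVert_{1,\infty}}

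\keywords{Neural networks, finite-dimensional truncation, approximation property, stochastic approximation property, dropout}

\begin{document}

\begin{abstract}
A Schauder basis allows one to truncate the weights of a neural network on a Banach space, both uniformly on compact sets and in $L^p(\mu)$. We ask whether truncation in $L^p(\mu)$ is possible on more spaces than uniform truncation, and we show that it is. We construct a separable reflexive space $\X$ without the approximation property on which one sequence of random finite rank operators converges almost surely to the identity at each point. This sequence truncates every network with bounded continuous activation, for every Radon probability measure $\mu$ and every $1\le p<\infty$. In particular, the stochastic approximation property does not imply the approximation property, although Fonf, Johnson, Pisier and Preiss proved that it does in spaces of nontrivial type. The dual of $\X$ fails the stochastic approximation property. For compactly supported measures on $\X$, activations growing like $\norm{x}^a$ can be allowed exactly when $ap<1$.
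\end{abstract}
\maketitle

\section{Introduction}

Let $\X$ be a real Banach space with dual $\X'$, and let $\sigma:\X\to\X$ be continuous. The neural networks of Benth, Detering and Galimberti \cite{BDG} are the functions
\begin{equation}\label{eq:network}
\cN(x)=\sum_{k=1}^M\langle \ell_k,\sigma(A_kx+b_k)\rangle,\qquad \ell_k\in\X',\ A_k\in\mathcal L(\X),\ b_k\in\X .
\end{equation}
They form a linear space $\mathfrak N(\sigma)$. Galimberti \cite{Gal} proved that, for bounded $\sigma$ with the separating property, this space is dense in $L^p(\mu)$ whenever $\mu$ is a Radon probability measure and $1\le p<\infty$.

The weights in \eqref{eq:network} must be truncated before they can be stored. If $\X$ has a Schauder basis with projections $\Pi_N$, one replaces $\ell_k,A_k,b_k$ by $\ell_k\circ\Pi_N$, $\Pi_NA_k\Pi_N$, $\Pi_Nb_k$. The same projections serve for all networks. The truncations converge uniformly on compact sets for Lipschitz $\sigma$ \cite{BDG}, and in $L^p(\mu)$ for bounded continuous $\sigma$ \cite[Proposition 3.1]{Gal}.

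These two results make the same assumption on $\X$, but the second one seems to need less: a bounded network can be badly wrong on a set of small measure at little cost. This suggests the following question.

\begin{quote}
\emph{Is there a Banach space on which networks can be truncated in $L^p(\mu)$ for every $\mu$, but cannot be truncated uniformly on every compact set?}
\end{quote}

Theorem \ref{thm:main} gives an affirmative answer, with an explicit separable reflexive space. On this space no sequence of finite rank operators converges pointwise to the identity. Nevertheless, there is a \emph{random} sequence which converges almost surely at each given point. Its construction resembles dropout: in the last group of retained coordinates, most are set to zero and a few are greatly amplified. Its law depends neither on the measure nor on the network.

{\bf Related literature:} A Banach space has the \emph{approximation property} (AP) if its identity can be approximated uniformly on each compact set by finite rank operators. It has the \emph{stochastic AP} if, for each Radon probability measure $\mu$, some sequence of finite rank operators converges to the identity $\mu$-almost everywhere. Proposition \ref{prop:equiv} shows that these are the properties which govern the two kinds of truncation.

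The closest earlier work is due to Fonf, Johnson, Pisier and Preiss \cite{FJPP}. They proved that the stochastic AP is equivalent to the stochastic basis property, and that it is equivalent to the AP in spaces of nontrivial type. To our knowledge, the case of general Banach spaces has remained undecided. Our example shows that their type assumption cannot be removed, even for reflexive spaces. It also shows that the stochastic AP, unlike the AP, is not self-dual among reflexive spaces.

Several ingredients come from earlier work. The telescoping of normalized traces is the method of Enflo \cite{Enflo} and Davie \cite{Davie}, and levels divided into blocks appear in Szankowski \cite{Szan}. Integrating over a scale of norms, so that translations approximate the identity, is the idea by which Willis \cite{Willis} separated the compact AP from the AP. The heavy-tailed series in Section \ref{sec:negative} is in the spirit of \cite{FJPP}. Dropout is described in \cite{Drop}. The new step is to insert rare levels at which multipliers with a St.~Petersburg distribution hide the trace obstruction in an event of small probability.

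In operator learning the AP is a customary hypothesis \cite{Kov,deFeo}. It is not needed for the mere density of finite-dimensional architectures; see Oliveira and Pestov \cite{OP} and \cite[Section 4]{Gal}. Those results build a new architecture for each target function, whereas we compress the weights of a given one.

{\bf Outline.} Section \ref{sec:abstract} treats truncation on a general Banach space and states the main theorem. The space is built in Section \ref{sec:space} and the random operators in Section \ref{sec:random}. Section \ref{sec:negative} proves the negative assertions. Section \ref{sec:unbounded} determines how fast the activation may grow. The Appendix contains two standard probabilistic lemmas.

\section{An abstract truncation result}\label{sec:abstract}

All spaces are real and non-zero, and operators between Banach spaces are bounded and linear. For a real random variable $\zeta$ we use the weak $L^1$ quasi-norm
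\[
\wk{\zeta}:=\sup_{\lambda>0}\lambda\,\Prob(\abs\zeta>\lambda).
\]
The following notion will take the place of a Schauder basis.

\begin{definition}
A \emph{random approximating sequence} on a separable Banach space $\X$ is a sequence $(\Pi_j)_{j\ge1}$ of random finite rank operators, each taking finitely many values, such that for every deterministic sequence $x_j\to x$ in $\X$ we have $\Pi_jx_j\to x$ almost surely.
\end{definition}

The exceptional event may depend on $(x_j)$. By Fubini's theorem, for a given Borel probability measure $\mu$, almost every realization satisfies $\Pi_jx\to x$ for $\mu$-almost every $x$. Thus a space with such a sequence has the stochastic AP.

\begin{proposition}\label{prop:trunc}
Let $(\Pi_j)$ be a random approximating sequence on $\X$, and let $(\widetilde\Pi_j)$ be an independent copy. Let $\sigma$ be bounded and continuous, let $\cN$ be as in \eqref{eq:network}, and let $\ell_{k,j}\to\ell_k$ weak$^*$ as $j\to\infty$. Set
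\[
\cN_j(x):=\sum_{k=1}^M\big\langle \ell_{k,j},\sigma(\widetilde\Pi_jA_k\Pi_jx+\widetilde\Pi_jb_k)\big\rangle .
\]
Then, for every Borel probability measure $\mu$ on $\X$ and $1\le p<\infty$, almost surely $\cN_j\to\cN$ in $L^p(\mu)$.
\end{proposition}

\begin{proof}
Fix $x$. Almost surely $A_k\Pi_jx+b_k\to A_kx+b_k$. Conditioning on $(\Pi_j)$ gives $\widetilde\Pi_j(A_k\Pi_jx+b_k)\to A_kx+b_k$ almost surely. The functionals $\ell_{k,j}$ are uniformly bounded by the Banach--Steinhaus theorem. Hence $\cN_j(x)\to\cN(x)$ almost surely, and $\abs{\cN_j}$ is bounded by a deterministic constant. Fubini's theorem and dominated convergence finish the proof.
\end{proof}

Basis projections and $\ell_{k,j}=\ell_k\circ\Pi_j$ give back \cite[Proposition 3.1]{Gal}. In general the $\ell_{k,j}$ can be chosen from a fixed countable set, since the balls of $\X'$ are weak$^*$ compact and metrizable. So the outer weights put no restriction on a separable space. The truncation of the input does.

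\begin{proposition}\label{prop:equiv}
Every Banach space $\X$ carries a bounded Lipschitz activation $\sigma_0$, with the separating property of \cite{BDG,Gal}, for which the following holds. Given a Radon probability measure $\mu$, $1\le p<\infty$ and operators $T_N\in\mathcal L(\X)$, these statements are equivalent:
\begin{enumerate}
\item[(a)] $T_N\to\Id$ in $\mu$-measure;
\item[(b)] $\cN\circ T_N\to\cN$ in $L^p(\mu)$ for all bounded continuous $\sigma$ and all $\cN\in\mathfrak N(\sigma)$;
\item[(c)] $\cN\circ T_N\to\cN$ in $L^p(\mu)$ for all $\cN\in\mathfrak N(\sigma_0)$.
\end{enumerate}
They remain equivalent if each convergence is replaced by uniform convergence on a given compact set $K$.
\end{proposition}

\begin{proof}
Choose $\psi\in\X'$ and $x_0\in\X$ with $\norm\psi=1$ and $\langle\psi,x_0\rangle=-1$. Put
\[
g(x):=\min\{1,\langle\psi,x\rangle^+\}-(1-\norm{x-x_0})^+,\qquad \sigma_0(x):=g(x)x_0 .
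\]
As $\lambda\to\infty$, $\sigma_0(\lambda x)$ tends to $x_0$ if $\langle\psi,x\rangle>0$, and to $0$ otherwise. This is the separating property with $u_+=x_0$ and $u_-=u_0=0$.

The implication (a)$\Rightarrow$(b) follows from dominated convergence along subsequences or, in the uniform case, from continuity of $\cN$ and compactness of $K$. Clearly (b) implies (c).

Assume (c). The function $h(y):=1+g(x_0+y)$ equals $\norm y$ on the unit ball and is at least $1$ outside it. For each $b\in\X$, the function $x\mapsto h(x-b)-1$ belongs to $\mathfrak N(\sigma_0)$. If $0<\varepsilon<1/2$, $\norm{x-b}\le\varepsilon$ and $\abs{h(T_Nx-b)-h(x-b)}\le\varepsilon$, then $\norm{T_Nx-b}\le2\varepsilon$, and so $\norm{T_Nx-x}\le3\varepsilon$. We obtain (a) by letting $b$ run through a finite $\varepsilon$-net of a compact set of measure at least $1-\varepsilon$, or of $K$ in the uniform case.
\end{proof}

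We can now state the main result. From here on, $C$ denotes a positive absolute constant which may change from line to line.

\begin{theorem}\label{thm:main}
There is a separable reflexive Banach space $\X$ with the following properties.
\begin{enumerate}
\item[(i)] It has a random approximating sequence $(\Pi_j)$. Moreover, for every $x\in\X$, we have $\wk{\,\norm{\Pi_jx-x}\,}\to0$ and
\begin{equation}\label{eq:weak}
\Prob\big(\norm{\Pi_jx}>\norm x+\lambda\big)\le C\,2^{-j}\,\frac{\norm x}{\lambda},\qquad \lambda>0,\ j\ge1 .
\end{equation}
\item[(ii)] There are $c>0$ and a probability measure $\mu_0$, carried by a countable compact subset of $\X$, such that every finite rank operator $T$ on $\X$ satisfies
\[
\int_\X\norm{x-Tx}\,\mu_0(dx)\ge c .
\]
\item[(iii)] There is a Radon probability measure $\nu$ on $\X'$ such that every finite rank operator $U$ on $\X'$ satisfies
\[
\nu\{x'\in\X';\ \norm{x'-Ux'}\ge1\}\ge 1/4 .
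\]
\end{enumerate}
In particular, $\X$ has the stochastic AP and fails the AP, while $\X'$ fails the stochastic AP.
\end{theorem}

This answers the question in the Introduction. By Proposition \ref{prop:trunc}, all networks on $\X$ with bounded continuous activation can be truncated in every $L^p(\mu)$. By Proposition \ref{prop:equiv}, no sequence of finite rank operators truncates the inputs of all networks in $\mathfrak N(\sigma_0)$ uniformly on the support of $\mu_0$.

\begin{remark}
In (i), weak $L^1$ cannot be improved to $L^1$ on any space without the AP. If $\E\norm{\Pi_jx-x}\to0$ for all $x$, then the finite rank operators $\E\,\Pi_j$ converge pointwise to the identity, and hence uniformly on compact sets.
\end{remark}

\section{Construction of the space}\label{sec:space}

The space is assembled from finite-dimensional levels. Most of them only transmit a trace from one level to the next. A sparse sequence of special levels will be used for truncation.

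Put $\gamma:=\cos(\pi/12)$, so that $2^{-1/2}<\gamma<1$. For $j\ge1$ and $0\le r<2^j$ let $I_{j,r}:=[r2^{-j},(r+1)2^{-j})$. Define integers by downward recursion on $r$:
\begin{equation}\label{eq:param}
m_{j,2^j-1}:=1,\qquad L_{j,r}:=16^jm_{j,r},\qquad m_{j,r-1}:=L_{j,r}2^{L_{j,r}}\qquad(1\le r<2^j).
\end{equation}
Choose integers $n_j\ge m_{j,0}$ with $n_{j+1}\ge n_j+2$. Then $n_j$ is at least as large as each of $16^j$, $m_{j,r}$ and $2^{L_{j,r}}$. We call the $n_j$ \emph{special} and all other integers $n\ge0$ \emph{ordinary}. For $s\in[0,1)$ set
\[
\big(\kappa_n,\,w_n,\,m_n(s)\big):=
\begin{cases}
(n,\ 1,\ 1)&\text{if $n$ is ordinary},\\
(j,\ \gamma^{n/2},\ m_{j,r})&\text{if $n=n_j$ and $s\in I_{j,r}$}.
\end{cases}
\]
The function $m_n$ is non-increasing, and $\kappa_n\le n$. Each value of $\kappa_n$ occurs at most twice, so
\begin{equation}\label{eq:sum}
\sum_{n\ge0}\delta^{\kappa_n}<\infty\qquad(0<\delta<1).
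\end{equation}

Let $E_n:=(\R^2)^{\otimes n}$, with $E_0=\R$, and let $W$ be the algebraic orthogonal sum of these Euclidean spaces. Write $(\cdot|\cdot)$ and $\abs{\,\cdot\,}$ for its inner product and norm. Let $P_n$ be the orthogonal projection onto $E_n$, and put
\[
D_n:=2P_n-P_{n+1}.
\]
We need a basis of $E_n\oplus E_{n+1}$ in which all entries of $D_n$ are small.

For $1\le i\le6$, let $O_i$ be the standard basis of $\R^2$ rotated through the angle $i\pi/12$. Vectors from two different bases $O_i$ have inner product at most $\gamma$ in modulus. For $\alpha\in\{1,2,3\}$ put $O_{n,\alpha}:=O_\alpha$ if $n$ is even and $O_{n,\alpha}:=O_{\alpha+3}$ if $n$ is odd. We write $O^{\otimes k}$ for the tensor product basis, with $O^{\otimes0}=\{1\}$.

Let $V_n:=O_{n,1}^{\otimes(n-\kappa_n)}$. Then $E_n$ is the orthogonal sum of the \emph{blocks} $F_{n,v}:=E_{\kappa_n}\otimes v$, $v\in V_n$. An ordinary level has one block. Let $Q_{n,v}$ be the orthogonal projection of $W$ onto $F_{n,v}$. Fix unit vectors $\omega_1,\omega_2,\omega_3\in\R^2$ with pairwise inner products $-1/2$, and define
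\[
\cE_{n,v}:=\left\{\frac{u+\sqrt2\,u\otimes\omega_\alpha}{\sqrt3};\ \ \alpha\in\{1,2,3\},\ u\in O_{n,\alpha}^{\otimes\kappa_n}\otimes v\right\},\qquad
\cE_n:=\bigcup_{v\in V_n}\cE_{n,v}.
\]

\begin{lemma}\label{lem:basis}
For every $n\ge0$ the following hold.
\begin{enumerate}
\item[(a)] $\cE_{n,v}$ is an orthonormal basis of $F_{n,v}\oplus(F_{n,v}\otimes\R^2)$, with $3\cdot2^{\kappa_n}$ elements. Hence $\cE_n$ is an orthonormal basis of $E_n\oplus E_{n+1}$.
\item[(b)] If $e\in\cE_{n,v}$ and $e'\in\cE_{n,v'}$, then $\abs{(D_ne|e')}\le\gamma^{\kappa_n}$, and $(D_ne|e')=0$ when $v\ne v'$.
\item[(c)] If $e\in\cE_n$ and $e'\in\cE_{n+1}$, then $\abs{(D_ne|e')}\le\gamma^n$ and $\abs{(D_{n+1}e'|e)}\le\gamma^n$.
\item[(d)] If $n=n_j$, $e\in\cE_{n-1}$ and $v\in V_n$, then $\abs{Q_{n,v}e}\le\gamma^{n-j-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e$ and $e'$ correspond to $(\alpha,u)$ and $(\alpha',u')$. If both are in $\cE_n$, then
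\begin{align*}
(e|e')&=\tfrac13(u|u')\big(1+2(\omega_\alpha|\omega_{\alpha'})\big)=(u|u')\,\mathbf 1_{\{\alpha=\alpha'\}},\\
(D_ne|e')&=\tfrac23(u|u')\big(1-(\omega_\alpha|\omega_{\alpha'})\big)=(u|u')\,\mathbf 1_{\{\alpha\ne\alpha'\}}.
\end{align*}
The first line and a dimension count give (a). The second gives (b), because for $\alpha\neq\alpha'$ the first $\kappa_n$ factors of $u$ and $u'$ come from different bases.

Consecutive levels use disjoint triples of bases. In (c) we therefore have
\[
\abs{(e|e')}=\tfrac{\sqrt2}{3}\abs{(u\otimes\omega_\alpha|u')}\le\tfrac{\sqrt2}3\gamma^n,
\]
while $(D_ne|e')=-(e|e')$ and $(D_{n+1}e'|e)=2(e|e')$. In (d) we have $P_ne=\sqrt{2/3}\,u\otimes\omega_\alpha$. The factors of $u$ in positions $j+1,\dots,n-1$ have inner product at most $\gamma$ in modulus with the corresponding factors of $v$, which gives the bound.
\end{proof}

For $y\in W$ define $z_n(y)\in\R^{V_n}$ by
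\[
z_n(y)_v:=\max_{e\in\cE_{n,v}}\abs{(D_ne|y)} .
\]
It depends only on $P_ny$ and $P_{n+1}y$. We have
\begin{equation}\label{eq:z}
\abs{Q_{n,v}y}\le2^{\kappa_n/2}z_n(y)_v,\qquad z_n(P_ny)_v\le2\abs{Q_{n,v}y},\qquad \norm{z_n(y)}_2\le2\abs y .
\end{equation}
Indeed, Lemma \ref{lem:basis}(a) gives $2\abs{Q_{n,v}y}=\abs{Q_{n,v}D_ny}\le(3\cdot2^{\kappa_n})^{1/2}z_n(y)_v$. The second bound follows from $(D_ne|P_ny)=2(e|Q_{n,v}y)$ for $e\in\cE_{n,v}$. The third is Bessel's inequality for $D_ny$.

For $m\ge1$ we use the $K$-functional
\[
[z]_m:=\inf\{\norm{z'}_1+m\norm{z''}_2;\ z=z'+z''\},\qquad z\in\R^{V_n}.
\]
This norm is non-decreasing in $m$ and in the moduli of the coordinates, and
\begin{equation}\label{eq:K}
\norm z_2\le[z]_m\le\min\{\norm z_1,\ m\norm z_2\}.
\end{equation}
For $s\in[0,1)$ define seminorms on $W$ by
\[
\rho_{n,s}(y):=w_n[z_n(y)]_{m_n(s)},\qquad \rho_s(y):=\Big(\sum_{n\ge0}\rho_{n,s}(y)^2\Big)^{1/2}.
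\]
The sum has finitely many non-zero terms, and $\rho_s(y)$ is non-increasing in $s$. At an ordinary level, $\rho_{n,s}(y)=\max_{e\in\cE_n}\abs{(D_ne|y)}$. By \eqref{eq:z} and \eqref{eq:K},
\begin{equation}\label{eq:coord}
\abs{P_ny}\le2^{\kappa_n/2}w_n^{-1}\rho_{n,s}(y),
\end{equation}
so each $\rho_s$ is a norm.

\begin{definition}
A \emph{step function} is a map $f:[0,1)\to W$ which, for some $j$, is constant on each $I_{j,r}$. The space $\X$ is the completion of the step functions in the norm
\[
\norm f:=\Big(\int_0^1\rho_s(f(s))^2\,ds\Big)^{1/2}.
\]
\end{definition}

We identify $W$ with the constant functions. Clearly $\X$ is separable. The map sending $f$ to the functions $(D_ne|f(\cdot))$, $e\in\cE_n$, $n\ge0$, embeds $\X$ isometrically into an $\ell^2$-sum whose $n$-th summand is $L^2([0,1);\R^{\cE_n})$ with an equivalent norm. Hence $\X$ is reflexive.

\section{Random finite-dimensional approximation}\label{sec:random}

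A \emph{St.~Petersburg variable of length $L$} is a random variable $\eta$ which equals $2^l$ with probability $2^{-l}/L$ for $l=1,\dots,L$, and equals $0$ otherwise. It satisfies
\[
\E\eta=1,\qquad 0\le\eta\le2^L,\qquad \wk\eta\le2/L .
\]
Since the mean is one, independent multipliers of this kind hardly change a functional which is spread over many blocks. Since the weak $L^1$ quasi-norm is small, they also make the blocks themselves small with high probability. We first quantify the second effect.

\begin{lemma}\label{lem:petersburg}
Let $V$ be a finite set and let $\eta_v$, $v\in V$, be St.~Petersburg variables of length $L$. Then
\[
\wk{\,\norm{(\eta_vz_v)_v}_2\,}\le\frac8L\,[z]_{L2^L},\qquad z\in\R^V .
\]
\end{lemma}

\begin{proof}
If $z=z'+z''$, then $\norm{(\eta_vz_v)_v}_2\le\norm{(\eta_vz'_v)_v}_2+2^L\norm{z''}_2$. By Lemma \ref{lem:weak}(a) and (b), the quasi-norm in question is at most $2\big(\tfrac4L\norm{z'}_1+2^L\norm{z''}_2\big)$. Take the infimum over all decompositions.
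\end{proof}

Choose independent St.~Petersburg variables $\eta_{j,r,v}$ of length $L_{j,r}$, for $j\ge1$, $1\le r<2^j$ and $v\in V_{n_j}$. On $W$ define
\[
R_{j,r}:=\sum_{i<n_j}P_i+\sum_{v\in V_{n_j}}\eta_{j,r,v}\,Q_{n_j,v}.
\]
For a step function $f$, let $f_{j,r}\in W$ be its mean over $I_{j,r}$, and set
\[
S_jf:=\sum_{r=1}^{2^j-1}\mathbf 1_{I_{j,r}}\,f_{j,r-1},\qquad
\Pi_jf:=\sum_{r=1}^{2^j-1}\mathbf 1_{I_{j,r}}\,R_{j,r}f_{j,r-1}.
\]
Thus each mean is moved to the next interval, where the norm is smaller, and is then truncated. By \eqref{eq:coord} the maps $f\mapsto P_if_{j,r}$ are continuous. So $\Pi_j$ extends to a random finite rank operator on $\X$ with finitely many values.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
We begin with \eqref{eq:weak}. Fix $j$ and a step function $f$, and write $n=n_j$. For $t\in I_{j,r}$ with $r\ge1$, Jensen's inequality and the monotonicity of $\rho_s$ give
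\[
\rho_t(f_{j,r-1})^2\le2^j\int_{I_{j,r-1}}\rho_s(f(s))^2\,ds .
\]
Hence $\norm{S_jf}\le\norm f$.

Fix $r\ge1$ and abbreviate $y=f_{j,r-1}$, $R=R_{j,r}$, $L=L_{j,r}$ and $\eta_v=\eta_{j,r,v}$. The seminorm $\rho_{n,s}$ is the same for all $s\in I_{j,r-1}$. Another use of Jensen's inequality therefore gives
\begin{equation}\label{eq:a}
a:=w_n[z_n(y)]_{m_{j,r-1}}\le2^{j/2}\norm f .
\end{equation}
Let $t\in I_{j,r}$. We have $\rho_{i,t}(Ry)=\rho_{i,t}(y)$ for $i\le n-2$, and $\rho_{i,t}(Ry)=0$ for $i>n$. Two levels remain.

\emph{Level $n-1$.} This level is ordinary, so $\rho_{n-1,t}(Ry)\le\rho_{n-1,t}(y)+\zeta_r'$, where
\[
\zeta'_r:=\max_{e\in\cE_{n-1}}\Big|\sum_{v\in V_n}(\eta_v-1)(e|Q_{n,v}y)\Big| .
\]
For $e\in\cE_{n-1}$, Lemma \ref{lem:basis}(d) and \eqref{eq:coord} yield
\[
\Big(\sum_{v}(e|Q_{n,v}y)^2\Big)^{1/2}\le\gamma^{n-j-1}\abs{P_ny}\le\gamma^{n/2-j-1}2^{j/2}a\le2^{j+1}\gamma^{n/2}a .
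\]
Apply Lemma \ref{lem:hoeffding}, using $\log(2\,\#\cE_{n-1})\le2n$, $2^L\le n$ and $16^j\le n$. This gives
\[
\wk{\zeta_r'}\le\E\zeta'_r\le n^{3/2}2^{j+1}\gamma^{n/2}a\le2n^{5/2}\gamma^{n/2}\,8^{-j}a\le C\,8^{-j}a .
\]

\emph{Level $n$.} Since $P_{n+1}Ry=0$, the first two bounds in \eqref{eq:z} give
\[
z_n(Ry)_v\le2\eta_v\abs{Q_{n,v}y}\le2^{1+j/2}\eta_v\,z_n(y)_v .
\]
The variable $\zeta_r'':=\rho_{n,t}(Ry)$ does not depend on $t\in I_{j,r}$. By \eqref{eq:K},
\[
\zeta''_r\le w_n\,m_{j,r}\,2^{1+j/2}\norm{(\eta_vz_n(y)_v)_v}_2 .
\]
Lemma \ref{lem:petersburg} and \eqref{eq:param} now show that
\[
\wk{\zeta''_r}\le m_{j,r}\,2^{1+j/2}\,\frac8L\,a=16\cdot2^{j/2}16^{-j}a\le C\,8^{-j}a .
\]

Put $\zeta_r:=2^{-j/2}(\zeta'_r+\zeta''_r)$. By \eqref{eq:a}, $\wk{\zeta_r}\le C8^{-j}\norm f$. We have shown that $\rho_t(Ry)\le\rho_t(y)+2^{j/2}\zeta_r$ on $I_{j,r}$. Minkowski's inequality then gives
\[
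\norm{\Pi_jf}\le\norm{S_jf}+\sum_{r=1}^{2^j-1}\zeta_r\le\norm f+\sum_{r=1}^{2^j-1}\zeta_r .
\]
By Lemma \ref{lem:weak}(a), the last sum has quasi-norm at most $4^j\cdot C8^{-j}\norm f$. This proves \eqref{eq:weak} for step functions. Density and Fatou's lemma extend it to $\X$.

Next let $g$ be a step function. For large $j$, it is constant on the intervals $I_{j,r}$ and its values lie in $\bigoplus_{i<n_j}E_i$. Then $\Pi_jg=S_jg$ is deterministic: it is the translate of $g$ by $2^{-j}$, with value $0$ on $I_{j,0}$. The difference $S_jg-g$ takes its values in a fixed finite subset of $W$, and the measure of its support tends to zero. As $\rho_s\le\rho_0$, it follows that $\Pi_jg\to g$.

Finally let $x_j\to x$ in $\X$, and put $h_j:=x_j-g$. Then
\[
\norm{\Pi_jx_j-x}\le\norm{\Pi_jg-g}+\norm{g-x}+\norm{h_j}+\big(\norm{\Pi_jh_j}-\norm{h_j}\big)^+ .
\]
By \eqref{eq:weak}, the last term has quasi-norm $O(2^{-j})$. It also tends to zero almost surely, by the Borel--Cantelli lemma with $\lambda=2^{-j/2}$. The sum of the other terms is deterministic for large $j$ and tends to $2\norm{x-g}$. Letting $g$ run through a sequence converging to $x$, we conclude that $\norm{\Pi_jx_j-x}\to0$ almost surely and in weak $L^1$.
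\end{proof}

\section{Non-approximation results for the space and its dual}\label{sec:negative}

By \eqref{eq:coord}, the formula $M_nf:=\int_0^1P_nf(s)\,ds$ defines an operator $M_n:\X\to E_n$. For $e\in\cE_n$ define a weight $t_e$, a vector $f_e\in\X$ and a functional $\phi_e\in\X'$ by
\[
t_e:=2^{-n-1},\qquad f_e:=w_n^{-1}e,\qquad \langle\phi_e,f\rangle:=w_n\big(e\,\big|\,(2M_n-M_{n+1})f\big).
\]
On step functions, $\langle\phi_e,f\rangle=w_n\int_0^1(D_ne|f(s))\,ds$. We add one more index $*$, with $t_*:=1$, $f_*:=1\in E_0$ and $\phi_*:=M_0$, and put $\cE:=\{*\}\cup\bigcup_n\cE_n$.

\begin{lemma}\label{lem:small}
For $e\in\cE_n$ we have $\norm{f_e}\le C\gamma^{\kappa_n/3}$. For $1\le q\le2$ and $d\in\R^{\cE_n}$,
\begin{equation}\label{eq:dual}
\Big\|\sum_{e\in\cE_n}d_e\phi_e\Big\|\le(3\cdot2^{\kappa_n})^{1-1/q}\norm d_q .
\end{equation}
Moreover, $\norm{\phi_e}\le1$ for all $e\in\cE$.
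\end{lemma}

\begin{proof}
Let $e\in\cE_n$. Then $\rho_{i,s}(f_e)=0$ unless $\abs{i-n}\le1$. By Lemma \ref{lem:basis}(b), $z_n(e)$ has at most one non-zero coordinate, and
\[
\rho_{n,s}(f_e)\le\norm{z_n(e)}_1\le\gamma^{\kappa_n}.
\]
If $i=n\pm1$ is ordinary, Lemma \ref{lem:basis}(c) gives $\rho_{i,s}(f_e)\le w_n^{-1}\gamma^{n-1}\le\gamma^{n/2-1}$. If $i=n\pm1$ is special, then $w_n=1$ and $m_i(s)\le i$, so \eqref{eq:z} and \eqref{eq:K} give $\rho_{i,s}(f_e)\le2i\gamma^{i/2}$. Both bounds are at most $C\gamma^{n/3}\le C\gamma^{\kappa_n/3}$. This proves the first assertion.

Let $d^v$ be the restriction of $d$ to $\cE_{n,v}$. For $y\in W$ and any $s$,
\[
w_n\Big|\sum_{e\in\cE_n}d_e(D_ne|y)\Big|\le w_n\sum_v\norm{d^v}_1z_n(y)_v\le\Big(\sum_v\norm{d^v}_1^2\Big)^{1/2}\rho_{n,s}(y).
\]
H\"older's inequality gives $\norm{d^v}_1\le(3\cdot2^{\kappa_n})^{1-1/q}\norm{d^v}_q$, and $(\sum_v\norm{d^v}_q^2)^{1/2}\le\norm d_q$ because $q\le2$. Taking $y=f(s)$ and integrating proves \eqref{eq:dual}. The last assertion follows from the case $q=1$ and, for $\phi_*$, from \eqref{eq:coord}.
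\end{proof}

\begin{lemma}\label{lem:trace}
Every finite rank operator $T$ on $\X$ satisfies
\[
\sum_{e\in\cE}t_e\abs{\langle\phi_e,(\Id-T)f_e\rangle}\ge1 .
\]
\end{lemma}

\begin{proof}
For $B\in\mathcal L(\X)$ let $\tau_n(B):=2^{-n}\operatorname{tr}(M_nB|_{E_n})$. Then $\tau_n(\Id)=1$ and $\tau_0(B)=\langle\phi_*,Bf_*\rangle$. Computing the trace of $(2M_n-M_{n+1})B$ on $E_n\oplus E_{n+1}$ in the basis $\cE_n$, we find
\[
\tau_n(B)-\tau_{n+1}(B)=\sum_{e\in\cE_n}t_e\langle\phi_e,Bf_e\rangle .
\]
Since $\#\cE_n=3\cdot 2^n$, Lemma \ref{lem:small} and \eqref{eq:sum} imply
\begin{equation}\label{eq:tau}
\sup_n\abs{\tau_n(B)}\le\sum_{e\in\cE}t_e\abs{\langle\phi_e,Bf_e\rangle}\le C\norm B .
\end{equation}
If $B=\langle\psi,\cdot\rangle g$ with $\psi\in\X'$ and $g$ a step function, then $\tau_n(B)=0$ for large $n$. By density, linearity and \eqref{eq:tau}, $\tau_n(T)\to0$ for every finite rank $T$. Hence $\tau_n(\Id-T)\to1$, and the first inequality in \eqref{eq:tau} gives the claim.
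\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Put $\beta_*:=1$ and $\beta_e:=\gamma^{\kappa_n/6}$ for $e\in\cE_n$. By Lemma \ref{lem:small}, the vectors $x_e:=f_e/\beta_e$ form a null sequence. Together with $0$ they make up a countable compact set. By \eqref{eq:sum} there is $c>0$ such that
\[
\mu_0:=c\sum_{e\in\cE}t_e\beta_e\,\delta_{x_e}
\]
is a probability measure. For $T$ of finite rank, Lemma \ref{lem:trace} gives
\[
\int_\X\norm{x-Tx}\,\mu_0(dx)=c\sum_{e\in\cE}t_e\norm{(\Id-T)f_e}\ge c .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Let $\theta_e$, $e\in\cE$, be independent symmetric random variables with $\Prob(\abs{\theta_e}\ge\lambda)=\min\{1,1/\lambda\}$. Set
\[
\psi_e:=t_e\norm{f_e}\phi_e,\qquad \xi_n:=\sum_{e\in\cE_n}\theta_e\psi_e .
\]
Fix $q\in(1,2]$ with $2^{1-1/q}\le\gamma^{-1/6}$. Lemma \ref{lem:small} gives
\[
\norm{\xi_n}\le C\gamma^{\kappa_n/6}\,2^{-n}\norm{(\theta_e)_{e\in\cE_n}}_q ,
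\]
so $\wk{\,\norm{\xi_n}\,}\le C\gamma^{\kappa_n/6}$ by Lemma \ref{lem:weak}(b). By \eqref{eq:sum} and the Borel--Cantelli lemma, almost surely $\norm{\xi_n}\le\gamma^{\kappa_n/12}$ for large $n$. Thus
\[
\xi:=\theta_*\psi_*+\sum_{n\ge0}\xi_n
\]
converges almost surely in the separable space $\X'$. Let $\nu$ be its law, which is Radon.

Let $U$ be a finite rank operator on $\X'$. By reflexivity it is the adjoint of a finite rank operator on $\X$. Writing $y_e:=(\Id-U)\psi_e$, we obtain $\sum_e\norm{y_e}\ge1$ from Lemma \ref{lem:trace}.

Enumerate $\cE$, and let $G_e$ be the event that $e$ is the first index with $\norm{\theta_ey_e}\ge1$. These events are disjoint, and
\[
\sum_e\Prob(G_e)=1-\prod_e\big(1-\min\{1,\norm{y_e}\}\big)\ge1-\exp(-1)>\tfrac12 .
\]
Changing the sign of $\theta_e$ preserves the joint law and the event $G_e$. On $G_e$ it moves $(\Id-U)\xi$ by a distance of at least $2$, so at least one of the two positions has norm $1$ or more. Therefore
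\[
\Prob\big(G_e\cap\{\norm{\xi-U\xi}\ge1\}\big)\ge\tfrac12\Prob(G_e).
\]
Summing over $e$ completes the proof.
\end{proof}

\section{An application: unbounded activation functions}\label{sec:unbounded}

Boundedness of $\sigma$ allowed us to disregard the rare inputs on which $\Pi_j$ is large. On our space, the growth which can be permitted is determined exactly.

\begin{proposition}
Let $\X$ be the space of Theorem \ref{thm:main}, and let $1\le p<\infty$ and $a\ge0$. The following are equivalent:
\begin{enumerate}
\item[(a)] $ap<1$;
\item[(b)] for each compactly supported probability measure $\mu$ on $\X$ there are finite rank operators $T_j$ such that $\cN\circ T_j\to\cN$ in $L^p(\mu)$ whenever $\cN\in\mathfrak N(\sigma)$ and $\sigma$ is continuous with $\sup_x(1+\norm x)^{-a}\norm{\sigma(x)}<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $ap<\beta<1$. By \eqref{eq:weak} and Lemma \ref{lem:weak}(c),
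\[
\E\sum_{j\ge1}\int_\X\Big(\big(\norm{\Pi_jx}-\norm x\big)^+\Big)^\beta\mu(dx)<\infty .
\]
So there is a realization $(T_j)$ of $(\Pi_j)$ with $\sup_j\int\norm{T_jx}^\beta\mu(dx)<\infty$ and $T_jx\to x$ for $\mu$-almost every $x$. For $\cN$ as in (b), $\abs{\cN(T_jx)}^p$ is bounded by a fixed multiple of $(1+\norm{T_jx})^{ap}$. These functions are uniformly integrable, and Vitali's theorem gives (b).

Suppose now that $ap\ge1$ and that (b) holds. Take $\mu=\mu_0$ and $\sigma(x)=\norm x^{1/p}u$ with $u\ne0$. Then $\mathfrak N(\sigma)$ contains $x\mapsto\norm{x-b}^{1/p}$ for every $b\in\X$. If $b$ is an atom of $\mu_0$, evaluation at $x=b$ shows that $T_jb\to b$. Thus $T_j\to\Id$ almost everywhere. The choice $b=0$ shows that $\int\norm{T_jx}\mu_0(dx)\to\int\norm x\mu_0(dx)$. Fatou's lemma, applied to $\norm{T_jx}+\norm x-\norm{T_jx-x}\ge0$, now gives $\int\norm{T_jx-x}\mu_0(dx)\to0$. This contradicts Theorem \ref{thm:main}(ii).
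\end{proof}

\section{Appendix}

The following two lemmas are standard. The first requires no independence.

\begin{lemma}\label{lem:weak}
Let $\zeta,\zeta_1,\dots,\zeta_N$ be real random variables.
\begin{enumerate}
\item[(a)] $\wk\zeta\le\E\abs\zeta$ and $\wk{\sum_i\zeta_i}\le N\sum_i\wk{\zeta_i}$.
\item[(b)] If $q>1$, then $\wk{(\sum_i\abs{\zeta_i}^q)^{1/q}}\le\frac q{q-1}\sum_i\wk{\zeta_i}$.
\item[(c)] If $0<\beta<1$, then $\E\abs\zeta^\beta\le(1-\beta)^{-1}\wk\zeta^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Markov's inequality and a union bound. For (b),
\begin{align*}
\Prob\Big(\sum_i\abs{\zeta_i}^q>\lambda^q\Big)&\le\sum_i\E\min\{1,\abs{\zeta_i/\lambda}^q\}\\
&=\sum_i\int_0^1\Prob(\abs{\zeta_i}>\lambda t^{1/q})\,dt\le\frac{q}{q-1}\sum_i\frac{\wk{\zeta_i}}\lambda .
\end{align*}
For (c), integrate $\Prob(\abs\zeta^\beta>t)\le\min\{1,t^{-1/\beta}\wk\zeta\}$ over $t>0$.
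\end{proof}

The second is Hoeffding's lemma combined with the maximal inequality for sub-Gaussian variables; see \cite[Lemma 2.2 and Section 2.5]{BLM}.

\begin{lemma}\label{lem:hoeffding}
Let $V$ be finite, and let $\eta_v$, $v\in V$, be independent random variables with mean $1$ and values in $[0,H]$. For $d^1,\dots,d^N\in\R^V$,
\[
\E\max_{i\le N}\Big|\sum_{v\in V}(\eta_v-1)d^i_v\Big|\le H\sqrt{\tfrac12\log(2N)}\ \max_{i\le N}\norm{d^i}_2 .
\]
\end{lemma}

\end{document}
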